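# Optimal regret for learning to control an unknown undirected network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the control of $n$ coupled linear subsystems with quadratic cost and Gaussian noise. The graph, the coupling gains and the local dynamics are all unknown, and the subsystems need not be identical. The only structural knowledge is that the network is undirected. Without this knowledge, the optimal regret over a horizon $T$ is of order $n^{3/2}\sqrt T$. We give an algorithm and a local minimax lower bound that agree, under regularity conditions, up to a logarithmic factor and an additive $O(n^2)$ term. At networks generated by a coupling matrix they agree up to a constant, and we compute the regret from the eigenvalues of that matrix. Its order is at least $n^{5/3}T^{1/3}+n\sqrt T$. This order is attained on paths and, in expectation, on every graph with randomly perturbed nodes. Finally, at almost every undirected network, the regret is eventually $O(n\sqrt T)$ if and only if the subsystems have no more inputs than states. With fewer inputs than states and identical uncoupled costs, it is logarithmic in $T$.

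## I. Introduction

Many large systems, such as thermal networks, elastic structures and resistive circuits, are reciprocal: node $j$ acts on node $i$ in the same way as $i$ acts on $j$. An operator can be sure of this without knowing which nodes are linked or how any node behaves. We ask how much this one fact is worth when the system has to be controlled while it is being learned.

The cost of learning is measured by regret against a controller that knows the model. For an unstructured linear quadratic (LQ) system made of $n$ subsystems, the optimal regret is $\tilde\Theta(n^{3/2}\sqrt T)$ [2]. Sudhakara, Mahajan, Nayyar and Ouyang [1] obtained Bayesian regret $\tilde O(n\sqrt T)$, so that the regret per subsystem is essentially independent of the network size. They assume that a symmetric coupling matrix $M$ is known, that the subsystems are identical, and that the dynamics and cost share the eigenvectors of $M$. We drop all three assumptions and keep only the symmetry.

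Symmetry only halves the number of parameters, but it changes what can be seen in closed loop. Under a feedback $u=Gx$, the data reveal only $A+BG$, so the perturbations $(\Delta_A,\Delta_B)=(-\Delta_BG,\Delta_B)$ are invisible. Suppose the subsystems are scalar and $G=\operatorname{diag}(g_1,\dots,g_n)$. If both $\Delta_A$ and $\Delta_B$ must be symmetric, then $(g_i-g_j)\Delta_B^{ij}=0$. Each link is observed from both ends, under two different gains. Deliberate exploration is needed only for pairs whose gains nearly coincide.

Our main contribution is to determine the resulting regret, with constants that do not depend on $n$, $T$ or the graph.

1. **A spectral law.** Suppose the true network has the form studied in [1], but the learner knows only that it is undirected. If $M$ has eigenvalues $\lambda_1,\dots,\lambda_n$, the optimal regret has order
$$
T\sum_{i=1}^n\omega_i,\qquad\text{where}\qquad T\omega_i=\sum_{j=1}^n\frac1{(\lambda_i-\lambda_j)^2+\omega_i}.
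$$
For well-spread spectra this is $n^{5/3}T^{1/3}+n\sqrt T$. Regret then grows as the cube root of time throughout $n\lesssim T\lesssim n^4$.
2. **Arbitrary undirected networks.** The same algorithm is nearly optimal without any spectral decomposition. For almost every network, the input and state dimensions of a subsystem decide whether linear scaling in $n$ is possible.

*Related work.* Square-root regret for unstructured LQ systems is established in [2]–[4]. Prior knowledge can give polylogarithmic regret [5], [6], and shared representations reduce the regret of uncoupled fleets [7]. Ziemann and Sandberg [8] show that a singular Fisher information forces $\sqrt T$ regret when it is relevant to the gain. The closest result is that of Liu [9], who classifies the local minimax regret of affine families as bounded, logarithmic or square-root. That classification fixes the system and lets $T\to\infty$, with instance-dependent constants. It therefore does not determine the dependence on $n$ or detect the cube-root regime. A $T^{1/3}$ rate appears in [10] for a different reason, namely partial observation.

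We use several known ideas. Certainty equivalence with doubling epochs follows [2], [4]. Choosing inputs by experiment design follows [11], [12]. The lower bound uses the van Trees inequality [13] and the observation of [8] that regret limits information. The fact that a generic $n\times n$ matrix $G$ has only an $n$-dimensional space of symmetric $X$ with $XG$ symmetric is classical [14].

*Organization.* Section II gives the model and Section III the planning background. Section IV states the algorithm and the results, which are proved in Section V. Section VI works out examples, and Section VII concludes.

*Notation.* We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. A quadratic form on a space of matrices is identified with its self-adjoint operator for the Frobenius inner product. The trace of the inverse of a singular form is $+\infty$. Constants $c,C>0$ may change from line to line, and depend only on the quantities $\kappa,d_x,d_u$ defined below. We write $f\asymp g$ when $cg\le f\le Cg$.

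## II. Model of an undirected network

### A. System model

There are $n\ge2$ subsystems with states $x^i_t\in\mathbb R^{d_x}$ and controls $u^i_t\in\mathbb R^{d_u}$. They start at $x^i_1=0$ and evolve as
$$
x^i_{t+1}=\sum_{j=1}^n\big(A^{ij}x^j_t+B^{ij}u^j_t\big)+w^i_t,
$$
where the $w^i_t$ are independent $\mathcal N(0,I)$ vectors. The network is *undirected*:
$$
A^{ij}=A^{ji},\qquad B^{ij}=B^{ji}\qquad\text{for all }i,j. \tag{1}
$$
The blocks are otherwise arbitrary.

Stack the subsystems and put $\theta=[A,B]$ and $z_t=(x_t,u_t)$, so that $x_{t+1}=\theta z_t+w_t$. Let $\mathcal V$ be the linear space of parameters satisfying (1). Its dimension is of order $n^2$, and we write its elements as $\Delta=[\Delta_A,\Delta_B]$. The per-step cost is $c(x,u)=x^\top Qx+u^\top Ru$, with $Q$ and $R$ known.

### B. Assumptions on the model

For stabilizable $\theta$, let $S(\theta)$ be the stabilizing solution of the discrete algebraic Riccati equation and $G(\theta)$ the optimal gain. The true parameter lies in a known compact convex set $\Theta\subset\mathcal V$. For some $\kappa\ge2$ we assume:

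- **(A1)** $\kappa^{-1}I\preceq Q,R\preceq\kappa I$. Every $\theta\in\Theta$ is stabilizable, with $\|\theta\|\le\kappa$ and $\|S(\theta)\|\le\kappa$.
- **(A2)** For all $[A,B]\in\Theta$, $\phi\in\Theta$ and $t\ge0$, we have $\|(A+BG(\phi))^t\|\le\kappa(1-1/\kappa)^t$.

Assumption (A2) is a version of (A8) in [1] that is uniform in $n$. By Lemma 1, it holds on operator-norm balls whose radius does not depend on $n$. Proposition 1 replaces knowledge of $\Theta$ by knowledge of one stabilizing gain.

For lower bounds, we call $\theta_0=[A_0,B_0]$ *regular* if $\sigma_{\min}(A_0)\ge1/\kappa$ and $\Theta$ contains every $\theta\in\mathcal V$ with $\|\theta-\theta_0\|\le1/\kappa$. A similar nonsingularity condition enters the lower bound of [2].

### C. Admissible policies and performance criterion

A policy $\pi$ chooses $u_t$ from $x_{1:t}$, $u_{1:t-1}$ and an independent random seed. The optimal average cost is $J(\theta)=\operatorname{Tr}S(\theta)$, and the regret is
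$$
\mathcal R(T;\pi,\theta)=\mathbb E^\pi_\theta\sum_{t=1}^Tc(x_t,u_t)-TJ(\theta).
$$
Averaging over a prior on $\theta$ gives the Bayesian regret used in [1].

## III. Background on the planning problem

### A. The optimal gain

Put $\Gamma=R+B^\top SB$, so that $G=-\Gamma^{-1}B^\top SA$, and let $F=A+BG$. We need the following standard facts with constants free of $n$. A proof is in the Appendix.

**Lemma 1.** *Under (A1):*

*(a) The maps $S$ and $G$ are real analytic on the open set of stabilizable parameters. On $\Theta$ they are $C$-Lipschitz, $\|G\|\le\kappa$, and*
$$
\big\|G'(\theta)\Delta+\Gamma^{-1}\Delta_B^\top SF\big\|\le C\|\Delta_A+\Delta_BG\|. \tag{2}
$$
*The Lipschitz bounds and (2) hold in both the operator and the Frobenius norm.*

*(b) For any policy, let $L_T=\sum_{t\le T}\mathbb E\|u_t-G(\theta)x_t\|^2$. Then*
$$
cL_{T-1}-Cn\le\mathcal R(T;\pi,\theta)\le CL_T .
$$

*(c) If a parameter satisfies the bounds in (A1), the operator-norm ball of radius $c$ about it satisfies (A1) and (A2) with $\kappa$ replaced by $C$.*

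### B. Networks with a spectral decomposition

We say that $\theta_0=[A_0,B_0]$ is *generated by* a symmetric matrix $M$, with $\|M\|\le1$, if
$$
A_0=I\otimes A^\circ+M\otimes D,\qquad B_0=I\otimes B^\circ+M\otimes E,
$$
and $Q=H_x\otimes Q^\circ$, $R=H_u\otimes R^\circ$, where $H_x$ and $H_u$ are polynomials in $M$. This is the model of [1].

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $M$, with multiplicity, and put $d_{ij}=|\lambda_i-\lambda_j|$. In an orthonormal eigenbasis of $M$, the gain is block diagonal: $G(\theta_0)=\operatorname{diag}(G^1,\dots,G^n)$ [15]. The spectral law, and no other result, uses the following assumption.

- **(A3)** For all $i,j$, $\ \kappa^{-2}d_{ij}^2I\preceq(G^i-G^j)(G^i-G^j)^\top\preceq\kappa^2d_{ij}^2I$.

It says that the modal gain varies with the eigenvalue at a nonzero rate. Section VI gives systems that satisfy it for every $M$.

## IV. Learning for undirected networks

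### A. The exploration design

For a gain $G$ and a probing covariance $0\preceq W\preceq I$, define the *information form* on $\mathcal V$ by
$$
\mathcal I_{G,W}(\Delta)=\|\Delta_A+\Delta_BG\|_F^2+\operatorname{Tr}(\Delta_BW\Delta_B^\top).
$$
When $\|G\|\le\kappa$,
$$
c\,\lambda_{\min}(W)\,\mathrm{Id}\preceq\mathcal I_{G,W}\preceq C\,\mathrm{Id}. \tag{3}
$$
For real $T>0$, let
$$
\Phi_T(\theta)=\min_{0\preceq W\preceq I}\Big\{T\operatorname{Tr}W+\operatorname{Tr}\mathcal I_{G(\theta),W}^{-1}\Big\}. \tag{4}
$$
The first term is the cost of probing, and the second is the cost of the remaining estimation error. Problem (4) is a semidefinite program of size polynomial in $n$.

**Lemma 2.** *The value $\Phi_T$ is nondecreasing in $T$, with $\Phi_{2T}\le2\Phi_T$ and $cn^2\le\Phi_T\le C(nT+n^2)$. For $\theta,\phi\in\Theta$,*
$$
\Phi_T(\phi)\le C\big(\Phi_T(\theta)+T\|\phi-\theta\|_F^2\big). \tag{5}
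$$

*Proof.* The first claims follow from (3) and (4). For (5), let $W$ be optimal at $\theta$. Put $K=G(\phi)-G(\theta)$ and $W'=\frac12\big(W+KK^\top/(4\kappa^2)\big)$, so that $W'\preceq I$. Since
$$
\|\Delta_A+\Delta_BG(\theta)\|_F^2\le2\|\Delta_A+\Delta_BG(\phi)\|_F^2+2\|\Delta_BK\|_F^2,
$$
we have $\mathcal I_{G(\theta),W}\preceq C\,\mathcal I_{G(\phi),W'}$. Evaluate (4) for $\phi$ at $W'$ and use Lemma 1(a). ∎

### B. The algorithm

The algorithm, `Rec-CE` (reciprocal certainty equivalence), has one parameter $\gamma\in(0,1]$. It starts from any $\hat\theta_0\in\Theta$ and runs in epochs $k=0,1,\dots$ of length $\tau_k=2^kn$.

> **Epoch $k$ of `Rec-CE`.**
> 1. Set $G_k=G(\hat\theta_k)$. Let $W_k^\circ$ attain $\Phi_{\gamma\tau_k}(\hat\theta_k)$, and set $W_k=\frac12(W_k^\circ+2^{-k}I)$.
> 2. For $\tau_k$ steps, apply $u_t=G_kx_t+W_k^{1/2}g_t$, with independent $g_t\sim\mathcal N(0,I)$.
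> 3. Minimize $\sum_t\|x_{t+1}-\phi z_t\|^2$ over $\phi\in\mathcal V$, using the data of this epoch. Let $\hat\theta_{k+1}$ be the Frobenius projection of the minimum-norm solution onto $\Theta$.

It uses neither the horizon nor the graph.

### C. Regret bounds

Define the local minimax regret at $\theta_0$ by
$$
\mathcal R^*(T;\theta_0)=\inf_\pi\sup_{\theta\in\mathcal B_T(\theta_0)}\mathcal R(T;\pi,\theta),\qquad
\mathcal B_T(\theta_0)=\big\{\theta\in\Theta:\ T\|\theta-\theta_0\|_F^2\le\Phi_T(\theta_0)\big\}.
$$
The policy may depend on $\theta_0$ and $T$. By (5), $\Phi_T\le C\Phi_T(\theta_0)$ on $\mathcal B_T(\theta_0)$, so this set contains no network much harder than $\theta_0$.

**Theorem 1 (all undirected networks).** *Assume (A1) and (A2), and fix $\gamma$ to be a sufficiently small constant.*

*(a) For all $\theta\in\Theta$ and $T\ge n$,*
$$
\mathcal R(T;\texttt{Rec-CE},\theta)\le C\sum_{k:\,\tau_k\le2T}\Phi_{\tau_k}(\theta)\le C\,\Phi_T(\theta)\log(4T/n). \tag{6}
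$$

*(b) There is a constant $C_0$ such that, if $\theta_0$ is regular and $\Phi_T(\theta_0)\ge C_0n^2$, then $\mathcal R^*(T;\theta_0)\ge c\,\Phi_T(\theta_0)$.*

For the main result, let $\omega_i$ be the unique positive root of
$$
T\omega=\sum_{j=1}^n\frac1{d_{ij}^2+\omega},\qquad\text{and set}\qquad\Psi_T(M)=T\sum_{i=1}^n\omega_i . \tag{7}
$$

**Theorem 2 (spectral law).** *Assume (A1)–(A3), and let $\theta_0$ be regular and generated by $M$. For all $T\ge Cn$,*
$$
c\,\Psi_T(M)\le\mathcal R^*(T;\theta_0)\le\sup_{\theta\in\mathcal B_T(\theta_0)}\mathcal R(T;\texttt{Rec-CE},\theta)\le C\,\Psi_T(M).
$$
*Moreover, for every $M$ and every $T\ge n$,*
$$
c\big(n^{5/3}T^{1/3}+n\sqrt T\big)\le\Psi_T(M)\le n^{3/2}\sqrt T. \tag{8}
$$

Section VI shows that both orders in (8) are attained.

In the next theorem, "almost every" refers to Lebesgue measure on $\mathcal V$. The constant $C_\theta$ may depend on the whole network but not on $T$.

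**Theorem 3 (when symmetry gives scalable regret).** *Assume (A1) and (A2), and let $T\ge n$. The regret of `Rec-CE` is always at most $Cn^{3/2}\sqrt T$.*

*(a) If $d_u>d_x$, then $\mathcal R^*(T;\theta)\ge cn^{3/2}\sqrt T$ for every regular $\theta$ and all $T\ge Cn$.*

*(b) If $d_u\le d_x$, then for almost every $\theta\in\Theta$,*
$$
\mathcal R(T;\texttt{Rec-CE},\theta)\le Cn\sqrt T+C_\theta\log T.
$$
*If $d_u=d_x$, then also $\mathcal R^*(T;\theta)\ge c\sqrt{nT}$ for every regular $\theta$ and all $T\ge Cn^3$.*

*(c) Suppose $d_u<d_x$, $n\ge2d_u+2$, $Q=I\otimes Q^\circ$ and $R=I\otimes R^\circ$. Then for almost every $\theta\in\Theta$,*
$$
\mathcal R(T;\texttt{Rec-CE},\theta)\le C_\theta\log T.
$$

**Remark.** Let $d_u\le d_x$ and take any prior on $\Theta$ with a density, such as a truncated Gaussian. By Theorem 3 and the reverse Fatou lemma, the Bayesian regret satisfies $\limsup_{T\to\infty}\mathcal R(T)/\sqrt T\le Cn$. Thus the scaling of [1] holds asymptotically with an unknown dense graph and nonidentical subsystems.

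**Proposition 1.** *Let $Q$ and $R$ be as in (A1). Suppose that, instead of $\Theta$, the learner knows $T\ge n$ and a gain $G_s$ with $\|G_s\|\le\kappa$. There is a policy that satisfies (6) for every $\theta\in\mathcal V$ with $\|\theta\|\le\kappa$ and $\|(A+BG_s)^t\|\le\kappa(1-1/\kappa)^t$ for all $t$.*

The proof is in the Appendix.

## V. Regret analysis

### A. Proof of Theorem 1(a)

We use the following estimate, proved in the Appendix.

**Lemma 3.** *Conditionally on the history at the start of epoch $k$,*
$$
\tau_k\,\mathbb E\|\hat\theta_{k+1}-\theta\|_F^2\le C\operatorname{Tr}\mathcal I_{G_k,W_k}^{-1}.
$$

A window of $h$ consecutive steps meets at most $2+\log_2(h+1)$ epochs. By (A2), the product of the closed-loop matrices over the window has norm at most $C\delta^h$, where $\delta=1-1/(2\kappa)$. Hence, for any initial state,
$$
\|x_t\|\le C\delta^t\|x_1\|+C\sum_{s<t}\delta^{t-s}\big(\|w_s\|+\|g_s\|\big). \tag{9}
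$$
With $x_1=0$ this gives $\mathbb E\|x_t\|^2\le Cn$.

Put $e_k=\tau_k\mathbb E\|\hat\theta_k-\theta\|_F^2$ and $f_k=\mathbb E\,\Phi_{\gamma\tau_k}(\hat\theta_k)$. By (5),
$$
f_k\le C\big(\Phi_{\tau_k}(\theta)+\gamma e_k\big).
$$
Since $\mathcal I_{G_k,W_k}\succeq\frac12\mathcal I_{G_k,W_k^\circ}$, Lemma 3 gives
$$
e_{k+1}\le Cf_k\le C_1\big(\Phi_{\tau_k}(\theta)+\gamma e_k\big),
$$
where $C_1$ does not depend on $\gamma$. Fix $\gamma\le1/(2C_1)$. We have $e_0\le Cn^2\le C\Phi_n(\theta)$, and $\Phi_\tau$ is nondecreasing. By induction, $e_k$ and $f_k$ are both at most $C\Phi_{\tau_k}(\theta)$.

Given the history at the start of epoch $k$, each state in that epoch has covariance at most $CI$. Its mean decays geometrically from the first state of the epoch. The epoch therefore contributes to $L_T$ at most
$$
C\big(e_k+\tau_k\,\mathbb E\operatorname{Tr}W_k+n\big)\le C\big(e_k+f_k/\gamma+n^2\big)\le C\Phi_{\tau_k}(\theta).
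$$
Every epoch that meets $[1,T]$ has $\tau_k\le2T$. Sum over these epochs and apply Lemma 1(b). ∎

### B. Proof of Theorem 1(b)

Write $\Phi=\Phi_T(\theta_0)$, $G_0=G(\theta_0)$ and $\mathcal I_W=\mathcal I_{G_0,W}$. For $h\in\mathcal V$, put $\bar h=h_A+h_BG_0$.

We choose a small $\varepsilon\le1/\kappa$, then a large $\beta$, and then a large $C_0$. The constants in Steps 1–4 do not depend on $\beta$ or $C_0$. By Lemma 2, a large $C_0$ ensures that $\Phi\ge\beta n^2$ and $T\ge\beta n$.

*Step 1: a prior.* Let $W_*$ attain $\Phi$, and put
$$
W_1=\tfrac12\big(W_*+(\beta n/T)I\big),\qquad\Lambda=64\,T\,\mathcal I_{W_1}.
$$
Then $T\operatorname{Tr}W_1\le C\Phi$, $\ T\operatorname{Tr}\Lambda^{-1}\le\Phi/32$ and $\Lambda\succeq c\beta n\,\mathrm{Id}$.

Let $\Delta\sim\mathcal N(0,\Lambda^{-1})$ on $\mathcal V$. Adding an independent centered Gaussian matrix to $\Delta$ produces one with independent entries of variance $1/(c\beta n)$. By Jensen's inequality and the standard norm bound for such matrices, $\mathbb E\|\Delta\|^2\le C/\beta$. For large $\beta$, the norm
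$$
|\Delta|_*=\big(\|\Delta\|^2/\varepsilon^2+T\|\Delta\|_F^2/\Phi\big)^{1/2}
$$
therefore satisfies $\mathbb E|\Delta|_*^2\le1/16$.

If $\Lambda(h)=1$, then $\Delta$ is a standard normal multiple of $h$ plus an independent centered remainder. Jensen's inequality gives $|h|_*\le1/4$.

Let $\chi(\Delta)=(1-|\Delta|_*)_+$, so that $\mathbb E\chi^2\ge9/16$. Give $\theta-\theta_0$ the density $q$ proportional to $\chi^2$ times the Gaussian density. This density is Lipschitz, and the prior is supported in $\mathcal B_T(\theta_0)$. Since $|\partial_h\chi|\le\frac14\Lambda(h)^{1/2}$,
$$
\mathbb E_q(\partial_h\log q)^2\le\tfrac{16}9\,\mathbb E\big(2\partial_h\chi-\chi\langle\Lambda\Delta,h\rangle\big)^2\le4\Lambda(h). \tag{10}
$$

Fix a policy. From now on, expectations include the prior, and $G=G(\theta)$. Put $v_t=u_t-Gx_t$ and $L=\sum_{t<T}\mathbb E\|v_t\|^2$. By Lemma 1(b), it suffices to show that $L\ge c\Phi$. We may assume $L\le\Phi$.

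*Step 2: good control estimates the gain.* Write $x_t=y_t+\zeta_t$, where
$$
y_{t+1}=Fy_t+w_t,\qquad\zeta_{t+1}=F\zeta_t+Bv_t,\qquad y_1=\zeta_1=0.
$$
Stability gives $\operatorname{cov}(y_t\mid\theta)\preceq CI$ and $\sum_{t<T}\mathbb E\|\zeta_t\|^2\le CL$.

Let $\hat G$ be the conditional mean of $G$ given the seed and $x_{1:T}$. Then $\hat Gx_t$ predicts $Gx_t$ at least as well as $u_t$ does, so $\sum_{t<T}\mathbb E\|(G-\hat G)x_t\|^2\le L$. Since $\|G-\hat G\|\le2\kappa$, it follows that
$$
\sum_{t<T}\mathbb E\|(G-\hat G)y_t\|^2\le CL.
$$
Apply Lemma 6 of the Appendix conditionally on $\theta$. It gives $\sum_{t<T}y_ty_t^\top\succeq(T/4)I$, except with probability $Cn/T$. On the exceptional event, $\|G-\hat G\|_F^2\le Cn$. Hence
$$
T\,\mathbb E\|G-\hat G\|_F^2\le C(L+n^2). \tag{11}
$$

*Step 3: the available information.* Let $\sigma$ be the gradient in $\theta$ of the joint log density of the parameter and the data. The policy does not depend on $\theta$, so
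$$
\langle\sigma,h\rangle=\partial_h\log q+\sum_{t<T}w_t^\top hz_t.
$$
The sum is a martingale given $\theta$. By (10),
$$
\mathbb E\langle\sigma,h\rangle^2\le4\Lambda(h)+\sum_{t<T}\mathbb E\|hz_t\|^2.
$$

We have $hz_t=\bar hy_t+\bar h\zeta_t+h_B\eta_t$, where $\eta_t=v_t+(G-G_0)(y_t+\zeta_t)$. Define
$$
\Sigma_\zeta=\frac1T\sum_{t<T}\mathbb E\zeta_t\zeta_t^\top,\qquad\Sigma_\eta=\frac1T\sum_{t<T}\mathbb E\eta_t\eta_t^\top .
$$
Both have trace at most $C\Phi/T$, because $L\le\Phi$ and $T\|G-G_0\|_F^2\le C\Phi$.

A policy may concentrate its energy in a few directions, so these matrices need not have bounded norm. Truncate their eigenvalues at $1$, and call the truncation of $\Sigma_\eta$ $W_2$. The two remainders are positive semidefinite with rank at most $C\Phi/T$. With $W_3=\frac12(W_1+W_2)$, we obtain
$$
\mathbb E\langle\sigma,h\rangle^2\le\mathcal J(h):=C_2T\,\mathcal I_{W_3}(h)+\mathcal K(h),
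$$
where $\mathcal K\succeq0$ comes from the remainders and has rank at most $Cn\Phi/T$.

We have $T\operatorname{Tr}W_3\le C_3\Phi$ for some $C_3\ge1$. Put $s=1/(2C_3)$ and evaluate (4) at $sW_3$. Since $\mathcal I_{sW_3}\succeq s\mathcal I_{W_3}$, this gives $\operatorname{Tr}\mathcal I_{W_3}^{-1}\ge s\Phi/2$. Also, $\|\mathcal I_{W_3}^{-1}\|\le CT/(\beta n)$ by (3).

For any $\mathcal A\succ0$, the difference $\mathcal A^{-1}-(\mathcal A+\mathcal K)^{-1}$ lies between $0$ and $\mathcal A^{-1}$ and has rank at most $\operatorname{rank}\mathcal K$. Therefore
$$
T\operatorname{Tr}\mathcal J^{-1}\ge c\Phi-C\,\frac{n\Phi}T\cdot\frac T{\beta n}\ge\frac c2\,\Phi \tag{12}
$$
for large $\beta$.

*Step 4: the van Trees argument.* Let $\mathcal D=\mathbb E\,G'(\theta)$. Integration by parts in $\theta$, with the data fixed, gives $\mathbb E[(G-\hat G)\langle\sigma,h\rangle]=-\mathcal Dh$. Expanding $\mathbb E\|G-\hat G+\mathcal D\mathcal J^{-1}\sigma\|_F^2\ge0$ then yields
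$$
\mathbb E\|G-\hat G\|_F^2\ge\operatorname{Tr}(\mathcal D\mathcal J^{-1}\mathcal D^*). \tag{13}
$$

On the support of the prior, $\|\theta-\theta_0\|\le\varepsilon$. With subscript $0$ denoting evaluation at $\theta_0$, Lemma 1(a) gives
$$
\|\mathcal Dh+\Gamma_0^{-1}h_B^\top S_0F_0\|_F\le C\|\bar h\|_F+C\varepsilon\|h_B\|_F .
$$
Since $F_0=(I+B_0R^{-1}B_0^\top S_0)^{-1}A_0$, regularity gives $\sigma_{\min}(F_0)\ge c$. For small $\varepsilon$, it follows that
$$
\|h\|_F^2\le C\|\mathcal Dh\|_F^2+C\|\bar h\|_F^2\le C\|\mathcal Dh\|_F^2+C\mathcal J(h)/T.
$$
Take the trace of this inequality against $T\mathcal J^{-1}$ and use (11)–(13). We get $c\Phi\le C(L+n^2)$. For large $C_0$, this gives $L\ge c\Phi$. ∎

### C. Proof of Theorem 2

We first solve (4) up to constants. We then show that the sum in (6) is dominated by a geometric series. Abbreviate $\Psi_T=\Psi_T(M)$, and for $p\in(0,\infty)^n$ put
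$$
f_T(p)=T\sum_ip_i+\sum_{i,j}\frac1{d_{ij}^2+p_i+p_j}.
$$
From (7), $T^{-1/2}\le\omega_i\le(n/T)^{1/2}$.

**Lemma 4.** *For all $p$, we have $f_T(p)\ge\Psi_T/4$. Also $f_T(\omega)\le2\Psi_T$. Under (A3), $\Phi_T(\theta_0)\asymp\Psi_T$ for $T\ge n$.*

*Proof.* The bound on $f_T(\omega)$ is immediate from (7).

Fix $i,j$ and put $y=2(\omega_i+d_{ij}^2)$. For every $k$ we have $d_{ik}^2+\omega_i\le2(d_{jk}^2+y)$. Hence $\sum_k(d_{jk}^2+y)^{-1}\le2T\omega_i\le Ty$, and so $\omega_j\le y$. The numbers $m_{ij}=d_{ij}^2+\omega_i+\omega_j$ therefore satisfy
$$
\sum_{i,j}m_{ij}^{-1}\ge\frac{\Psi_T}3,\qquad\sum_jm_{ij}^{-2}\le\frac1{\omega_i}\sum_j\frac1{d_{ij}^2+\omega_i}=T.
$$
Apply $1/z\ge1/m-z/(4m^2)$ with $z=d_{ij}^2+p_i+p_j$ and $m=m_{ij}$. Since $d_{ij}^2\le m_{ij}$,
$$
f_T(p)\ge T\sum_ip_i+\frac34\sum_{i,j}m_{ij}^{-1}-\frac T2\sum_ip_i\ge\frac{\Psi_T}4 .
$$

For the last claim, work in an orthonormal eigenbasis of $M$. This change of basis is an isometry of $\mathcal V$. The objective in (4) is convex in $W$ and invariant under sign changes of the modes. Averaging over signs shows that some minimizer is block diagonal, with blocks $W^i$. Replacing $W^i$ by $p_iI$, where $p_i=\|W^i\|\le1$, multiplies the objective by at most $d_u$.

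For such $W$, the information form splits over pairs $i\le j$. Put $(a,b)=(\Delta_A^{ij},\Delta_B^{ij})$. For $i<j$, the part belonging to this pair is
$$
\|a+bG^i\|_F^2+\|a+bG^j\|_F^2+(p_i+p_j)\|b\|_F^2,
$$
and for $i=j$ it is half of this expression. With $a'=a+\frac12b(G^i+G^j)$, the expression equals
$$
2\|a'\|_F^2+\tfrac12\|b(G^i-G^j)\|_F^2+(p_i+p_j)\|b\|_F^2 .
$$
The map $(a,b)\mapsto(a',b)$ and its inverse are bounded, and $d_{ij}^2+p_i+p_j\le6$. By (A3), the pair contributes order $(d_{ij}^2+p_i+p_j)^{-1}$ to the trace of the inverse. Thus $\Phi_T(\theta_0)\asymp\min_{p\in(0,1]^n}f_T(p)$, and $p=\omega$ is feasible when $T\ge n$. ∎

**Lemma 5.** *For $0<\tau\le T$, we have $\Psi_\tau\le12(\tau/T)^{1/3}\Psi_T$.*

*Proof.* Let $\omega$ solve (7) at horizon $T$. Put $r_i=\sqrt{\omega_i}$ and
$$
H(a)=\sum_{i,j}\frac1{d_{ij}^2+a^2(r_i+r_j)^2}.
$$
For real $d$ and $a,\rho>0$, direct integration gives
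$$
\frac{2a}{d^2+a^2\rho^2}=\int_0^\infty\!\int_{-u/a}^{u/a}e^{-\rho u+\mathrm id\xi}\,d\xi\,du.
$$
Summing with $d=\lambda_i-\lambda_j$ and $\rho=r_i+r_j$, we get
$$
2aH(a)=\int_0^\infty\!\int_{-u/a}^{u/a}\Big|\sum_je^{-r_ju+\mathrm i\lambda_j\xi}\Big|^2d\xi\,du .
$$
The integrand is nonnegative and the domain shrinks as $a$ grows. So $aH(a)$ is nonincreasing.

Take $a=(T/\tau)^{1/3}\ge1$. Since $\omega_i+\omega_j\le(r_i+r_j)^2\le2(\omega_i+\omega_j)$, Lemma 4 gives
$$
\frac{\Psi_\tau}4\le f_\tau(a^2\omega)\le\frac{\Psi_T}a+2H(a)\le\frac{\Psi_T+2H(1)}a\le\frac{3\Psi_T}a. \qquad∎
$$

We can now prove the theorem. The bounds on $\omega_i$ give $n\sqrt T\le\Psi_T\le n^{3/2}\sqrt T$. At $T=n$, every summand in (7) is at least $1/5$, so $\Psi_n\ge n^2/5$. Lemma 5 then gives $\Psi_T\ge n^{5/3}T^{1/3}/60$, which proves (8).

In particular, $\Phi_T(\theta_0)\ge C_0n^2$ once $T\ge Cn$. Theorem 1(b) and Lemma 4 give the lower bound.

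For $\theta\in\mathcal B_T(\theta_0)$, combine (5), (6) and Lemmas 4 and 5:
$$
\mathcal R(T;\texttt{Rec-CE},\theta)\le C\sum_{\tau_k\le2T}\Big(\Psi_{\tau_k}+\frac{\tau_k}T\Psi_T\Big)\le C(\Psi_{2T}+\Psi_T)\le C\Psi_T. \qquad∎
$$

### D. Proof of Theorem 3

Taking $W=\sqrt{n/T}\,I$ in (4) gives $\Phi_T\le Cn^{3/2}\sqrt T$. The general upper bound follows from (6).

Let $\nu(G)$ be the dimension of the invisible space $\{\Delta\in\mathcal V:\Delta_A+\Delta_BG=0\}$. With $\nu=\nu(G(\theta))$, we claim that
$$
2\nu\sqrt{T/(nd_x)}\le\Phi_T(\theta)\le C\sqrt{n\nu T}+C_\theta . \tag{14}
$$

For the right side, (3) gives $\mathcal I_{G,pI}\succeq\frac12(\mathcal I_{G,0}+cp\,\mathrm{Id})$. Take $p=\min\{1,\sqrt{\nu/(nT)}\}$, and absorb the nonzero eigenvalues of $\mathcal I_{G,0}$ into $C_\theta$.

For the left side, let $\Delta_1,\dots,\Delta_\nu$ be an orthonormal basis of the invisible space. On the space of all matrices, the form $\operatorname{Tr}(\Delta_BW\Delta_B^\top)$ has trace $nd_x\operatorname{Tr}W$. Hence
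$$
\operatorname{Tr}\mathcal I_{G,W}^{-1}\ge\sum_j\frac1{\mathcal I_{G,W}(\Delta_j)}\ge\frac{\nu^2}{nd_x\operatorname{Tr}W}.
$$
Adding $T\operatorname{Tr}W$ and minimizing proves (14).

*Lower bounds.* Counting equations gives
$$
\nu\ge\dim\mathcal V-n^2d_x^2=\tfrac12nd_x\big(n(d_u-d_x)+d_x+d_u\big).
$$
With (14) and Theorem 1(b), this proves (a) and the lower bound in (b).

*Reduction to one example.* The stabilizable parameters in $\mathcal V$ form a connected open set. Indeed, if $[A,B]$ is stabilizable then so is $[sA,B]$ for $s\in[0,1]$, and every $[0,B]$ is stabilizable. Since $G(\theta)$ is analytic, $\nu(G(\theta))$ equals its minimum over this set outside the zero set of a nonzero analytic minor. That zero set is null.

The function $\nu$ is upper semicontinuous, and it is unchanged when $G$ is multiplied by a nonzero scalar. It therefore suffices to find a limit of rescaled optimal gains with $\nu\le Cn$ for (b), and with $\nu=0$ for (c). The regret bounds then follow from (6) and (14).

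Order the coordinates by component, so that elements of $\mathcal V$ become arrays of symmetric $n\times n$ matrices. The invisible directions correspond to those $\Delta_B$ for which $\Delta_BG$ is again such an array. Let $P_0=\operatorname{diag}(1,\dots,n)$. For symmetric $X$, the product $XP_0$ is symmetric exactly when $X$ is diagonal.

*Example for (b).* Let $B$ be the $d_x\times d_u$ array with $B_{ca}=\delta_{ca}I$. Let $K$ be the $d_u\times d_x$ array with $K_{ab}=\delta_{ab}P_0$. Put $A=BK$, so that $[A,B]\in\mathcal V$. Since $S=Q$ when the state matrix is zero,
$$
\lim_{t\to\infty}\lim_{s\to0}\frac ts\,G([sA,tB])=-\lim_{t\to\infty}t^2(R+t^2B^\top QB)^{-1}B^\top QBK=-K.
$$
For the gain $K$, each entry of an invisible $\Delta_B$ is diagonal. Hence $\nu(K)=nd_xd_u$.

*Example for (c).* We have $s^{-2}G([sA,sB])\to-R^{-1}B^\top QA$ as $s\to0$. Here multiplication by $Q^{\pm1}$ or $R^{\pm1}$ preserves arrays of symmetric matrices. It therefore suffices to find $[A,B]\in\mathcal V$ with $\nu(B^\top A)=0$.

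Put $m=d_u+1\le d_x$. The complete graph on $n$ nodes contains $\lfloor n/2\rfloor\ge m$ edge-disjoint spanning trees. Let $P_1,\dots,P_m$ be the adjacency matrices of $m$ of them. For $a\le d_u$ and $c\le m$, set
$$
B_{aa}=I,\qquad B_{ma}=e_ae_a^\top,\qquad A_{aa}=P_0,\qquad A_{cm}=P_c,
$$
where $e_a$ is a standard basis vector. Set all other entries to zero.

Let $(X_1,\dots,X_{d_u})$ be a row of an invisible $\Delta_B$. The first $d_u$ columns of $\Delta_BB^\top A$ force every $X_a$ to be diagonal. With $X_m=\sum_{a\le d_u}X_ae_ae_a^\top$, column $m$ says that $\sum_{c\le m}X_cP_c$ is symmetric. The trees are edge-disjoint and connected, so every $X_c$ is a multiple of $I$. The last diagonal entry of $X_m$ is zero, so $X_m=0$. It follows that every $X_a=0$. ∎

## VI. Some examples

Consider scalar subsystems with $Q=R=I$, $A_0=aI+dM$ and $B_0=bI$, where $b\ne0$ and $0<|d|<|a|$. The mode with $\alpha=a+d\lambda$ has gain $-\alpha bs/(1+b^2s)$. Its Riccati solution $s\ge1$ is nondecreasing in $|\alpha|$. The derivative of the gain in $\alpha$ is therefore bounded, and has modulus at least $|b|/(1+b^2)$.

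Thus (A3) holds. With $\Theta$ given by Lemma 1(c), all hypotheses of Theorem 2 hold for every $n$ and every $M$, with a single $\kappa$.

For vector subsystems with $H_x=H_u=I$, suppose the derivative of the modal gain at $\lambda=0$ has full row rank. Then (A3) holds after $D$ and $E$ are scaled down by a constant.

### A. Mean-field and low-rank networks

Let $m_\lambda$ be the multiplicity of the eigenvalue $\lambda$. Equation (7) gives $T\omega_i^2\ge m_{\lambda_i}$, with equality in the limit $T\to\infty$. Hence
$$
\Psi_T(M)\ge\sqrt T\sum_\lambda m_\lambda^{3/2},
$$
and the ratio of the two sides tends to one.

Regret of order $n\sqrt T$ is therefore eventually attainable exactly when $\sum_\lambda m_\lambda^{3/2}=O(n)$. If $\operatorname{rank}M\le n/2$, the optimal regret has order $n^{3/2}\sqrt T$. The mean-field and low-rank examples of [1] are thus the hardest ones for a learner who knows only that the network is undirected.

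### B. A path

Let $M$ be half the adjacency matrix of a path. Then $\lambda_i=\cos\vartheta_i$ with $\vartheta_i=\pi i/(n+1)$, and $d_{ij}\ge c|i-j|\sin\vartheta_i/n$. Comparing the sum in (7) with an integral gives
$$
T\omega_i\le\frac1{\omega_i}+\frac{Cn}{\sqrt{\omega_i}\,\sin\vartheta_i},\qquad\text{so}\qquad\omega_i\le CT^{-1/2}+C\Big(\frac n{T\sin\vartheta_i}\Big)^{2/3}.
$$
Since $\sum_i(\sin\vartheta_i)^{-2/3}\le Cn$, Theorem 2 yields
$$
\mathcal R^*(T;\theta_0)\asymp n^{5/3}T^{1/3}+n\sqrt T\qquad\text{for all }T\ge Cn.
$$

### C. Any graph with heterogeneous nodes

Let $M=M^\circ+\operatorname{diag}(\xi_1,\dots,\xi_n)$, where $M^\circ$ is any symmetric matrix with $\|M^\circ\|\le1/2$. Let the $\xi_i$ be independent and uniform on $[-h,h]$, with $0<h\le1/2$. This perturbs the local dynamics of node $i$ by $\xi_i[D,E]$.

We use Minami's estimate [16], in the form that allows an arbitrary $M^\circ$ [17]. The number $N_I$ of eigenvalues of $M$ in an interval $I$ satisfies
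$$
\mathbb E[N_I(N_I-1)]\le C(n|I|/h)^2,
$$
with an absolute constant $C$.

Cover $[-1,1]$ by overlapping intervals of length $2s$. The expected number of pairs $i\ne j$ with $d_{ij}\le s$ is then at most $Cn^2s/h^2$. Applying Lemma 4 with all $p_i=p$ gives
$$
\mathbb E\Psi_T\le C\big(nTp+n/p+n^2h^{-2}p^{-1/2}\big).
$$
With $p=T^{-1/2}+(n/(h^2T))^{2/3}$, we obtain
$$
\mathbb E\Psi_T\le C\big(h^{-4/3}n^{5/3}T^{1/3}+n\sqrt T\big).
$$
For fixed $h$ this matches the lower bound in (8). Heterogeneity thus brings every graph, including the complete graph, to the smallest order that the spectral law allows.

## VII. Conclusion

Knowing that a network is undirected changes the order of the regret, even though order $n^2$ parameters remain unknown. At networks generated by a coupling matrix, the optimal regret is determined up to constants by the eigenvalue gaps. At almost every undirected network with $d_u\le d_x$, the regret per subsystem is eventually $O(\sqrt T)$, with a constant independent of $n$.

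Two questions remain open. Without a spectral decomposition, the bounds of Theorem 1 differ by a logarithmic factor. We also have no bound in terms of $n$ on the typical size of $C_\theta$ in Theorem 3. Such a bound would require an estimate on the small singular values of $\Delta\mapsto\Delta_A+\Delta_BG(\theta)$ for random $\theta$.

## Appendix

### A. Preliminary results

*Proof of Lemma 1.* (a) The optimal gain satisfies
$$
S=Q+G^\top RG+F^\top SF,\qquad RG+B^\top SF=0.
$$
The first identity gives $\|G\|\le\kappa$ and $F^\top SF\preceq(1-\kappa^{-2})S$, so $\sum_t\|F^t\|\le C$. The derivative of the Riccati equation in $S$ is the invertible operator $X\mapsto X-F^\top XF$. Analyticity follows from the implicit function theorem.

Put $Y=\Delta_A+\Delta_BG$. Differentiating both identities in the direction $\Delta$ gives
$$
\dot S-F^\top\dot SF=F^\top SY+Y^\top SF,\qquad\Gamma\dot G=-\Delta_B^\top SF-B^\top\dot SF-B^\top SY.
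$$
Thus $\|\dot S\|\le C\|Y\|$ in either norm, and (2) follows. Convexity of $\Theta$ gives the Lipschitz bounds.

(b) If the expected cost up to time $T$ is infinite, so is $L_T$, and there is nothing to prove. Otherwise, let $v_t=u_t-Gx_t$, $\tilde L_t=\sum_{s\le t}\mathbb Ev_s^\top\Gamma v_s$ and $V_t=\mathbb Ex_t^\top Sx_t$. The Bellman equation gives $\mathcal R(t)=\tilde L_t-V_{t+1}$, which proves the upper bound.

With $\rho=\kappa^{-2}$ we have $Q\succeq\rho S$. Hence
$$
\mathcal R(t+1)\ge\mathcal R(t)+\rho V_{t+1}-J=(1-\rho)\mathcal R(t)+\rho\tilde L_t-J.
$$
By induction, $\mathcal R(t)\ge-J/\rho$. One more application gives $\mathcal R(T)\ge\rho\tilde L_{T-1}-J/\rho$, and $J\le Cn$.

(c) Let $\phi$ be the center and let $\|\theta-\phi\|$ be a small constant. The matrix $\tilde F=A+BG(\phi)$ is close to $F(\phi)$, so $\tilde F^\top S(\phi)\tilde F\preceq S(\phi)-Q/2$. Thus $G(\phi)$ stabilizes $\theta$ with a bounded cost matrix, and $\|S(\theta)\|\le C$ on the ball. After shrinking the radius, the same argument applies with any point of the ball as $\phi$. This gives (A2). ∎

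**Lemma 6.** *Let $z_1,\dots,z_\tau\in\mathbb R^d$ be jointly Gaussian, not necessarily centered. Let $Z=\sum_tz_tz_t^\top$ and $\bar Z=\mathbb EZ\succ0$. Suppose that, for every $a$, the covariance matrix of $(a^\top z_t)_{t\le\tau}$ has norm at most $Ca^\top\bar Za/\tau$. Put $\epsilon=\|\bar Z^{-1/2}Z\bar Z^{-1/2}-I\|$. For $s\ge0$, with probability at least $1-e^{-s}$,*
$$
\epsilon\le C\Big(\sqrt{(d+s)/\tau}+(d+s)/\tau\Big).
$$
*In particular, if $d\le C\tau$, then $\mathbb E\epsilon^4\le C(d/\tau)^2$ and $\mathbb P(\epsilon>1/2)\le Cd/\tau$.*

*Proof.* We may assume $\bar Z=I$. For a unit vector $a$, the variable $Y=(a^\top Za)^{1/2}$ is a $C/\sqrt\tau$-Lipschitz function of a standard Gaussian vector, and $\mathbb EY^2=1$. Gaussian concentration gives $|Y-1|\le C(1+u)/\sqrt\tau$ with probability at least $1-2e^{-u^2/2}$.

Take a union bound over a $1/4$-net of the sphere with at most $9^d$ points. The result follows because $\epsilon$ is at most twice the maximum of $|Y^2-1|$ over the net. ∎

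In each application, the covariance hypothesis is checked using the same fact. For a fixed stable closed loop, the linear map from the noise sequence to the centered state sequence has $\ell_2$ norm at most $C$.

### B. Proof of Lemma 3

Condition on the history at the start of the epoch, and drop the index $k$. The vectors $z_t$ of the epoch are then jointly Gaussian.

For $a=(a_x,a_u)$, put $\tilde a=a_x+G^\top a_u$ and $\rho(a)=\|\tilde a\|^2+a_u^\top Wa_u$. Then $a^\top z_t=\tilde a^\top x_t+a_u^\top W^{1/2}g_t$. By (A2), the covariance matrix of this sequence has norm at most $C\rho(a)$.

The probe $g_t$ is independent of $x_t$, and $\operatorname{cov}(x_t)\succeq I$ after the first step. Hence $a^\top\bar Za\ge\tau\rho(a)/2$. Lemma 6 applies with $d=n(d_x+d_u)$.

Define forms on $\mathcal V$ by $\hat{\mathcal H}(\Delta)=\operatorname{Tr}(\Delta Z\Delta^\top)$ and $\mathcal H=\mathbb E\hat{\mathcal H}$. Then
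$$
(1-\epsilon)\mathcal H\preceq\hat{\mathcal H}\preceq(1+\epsilon)\mathcal H,\qquad\mathcal H\succeq\tfrac\tau2\,\mathcal I_{G,W}\succeq cn\,\mathrm{Id},
$$
where the last step uses $W\succeq\frac n{2\tau}I$.

Let $\xi$ be the orthogonal projection of $\sum_tw_tz_t^\top$ onto $\mathcal V$. It is centered with covariance $\mathcal H$. On the event $\epsilon\le1/2$, the least squares error is $\hat{\mathcal H}^{-1}\xi$, and
$$
\|\hat{\mathcal H}^{-1}\xi-\mathcal H^{-1}\xi\|_F\le2\epsilon\,\|\mathcal H^{-1/2}\|\,\|\mathcal H^{-1/2}\xi\|_F .
$$
Each coordinate of $\mathcal H^{-1/2}\xi$ is a polynomial of degree at most two in Gaussian variables, with second moment one. By hypercontractivity [18], its fourth moment is at most $81$. Hence $\mathbb E\|\mathcal H^{-1/2}\xi\|_F^4\le Cn^4$. By the Cauchy–Schwarz inequality, the right side of the last display has second moment at most $Cn^{-1}(n/\tau)n^2=Cn^2/\tau$.

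Projection onto $\Theta$ does not increase the error. The event $\epsilon>1/2$ has probability at most $Cn/\tau$, and on it the projected squared error is at most $Cn$. Therefore
$$
\tau\,\mathbb E\|\hat\theta_{k+1}-\theta\|_F^2\le2\tau\operatorname{Tr}\mathcal H^{-1}+Cn^2\le C\operatorname{Tr}\mathcal I_{G,W}^{-1},
$$
where the last step uses $\operatorname{Tr}\mathcal I_{G,W}^{-1}\ge cn^2$. ∎

### C. Proof of Proposition 1

We use a warm-up and a fallback rule, as in [5]. Put $\ell=n+\log T$. Comparison with the gain $G_s$ gives $\|S(\theta)\|\le C$. By Lemma 1(c), there are constants $\varepsilon$ and $\kappa'$ such that the ball of radius $2\varepsilon$ about $\theta$ satisfies (A1) and (A2) with $\kappa'$.

Apply $u_t=G_sx_t+g_t$ for $t_0=\lceil C_1\ell\rceil$ steps, or until time $T$. This has expected cost at most $Cn\ell$. Apply Lemma 6 to the vectors $(z_t,w_t)$, with $s=2\log T$. Their expected Gram matrix is block diagonal and lies between $ct_0I$ and $Ct_0I$. For large $C_1$, with probability at least $1-T^{-2}$,
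$$
\sum_tz_tz_t^\top\succeq ct_0I,\qquad\Big\|\sum_tw_tz_t^\top\Big\|\le\frac{Ct_0}{\sqrt{C_1}}.
$$
On this event, the unconstrained least squares estimate satisfies $\|\tilde\theta-\theta\|\le\varepsilon$.

Now run `Rec-CE` with $\Theta=\{\phi\in\mathcal V:\|\phi-\tilde\theta\|\le\varepsilon\}$. Return permanently to $u_t=G_sx_t$ as soon as a step is undefined, a gain has norm above $\kappa'$, or $\|x_t\|^2>C_2\ell$.

When $\|\tilde\theta-\theta\|\le\varepsilon$, Theorem 1(a) applies to the run without the fallback. By (9) and the Bellman equation, the nonzero starting state adds at most $C\,\mathbb E\|x_{t_0+1}\|^2\le Cn$ to its regret.

Let $\mu=\max_{t\le T}(\|w_t\|^2+\|g_t\|^2)$. Then $\mathbb E\mu^2\le C\ell^2$, and $\mu\le C\ell$ with probability at least $1-T^{-2}$. If this holds and the estimate is accurate, (9) shows that the fallback is never used, provided $C_2$ is large.

On every path, the per-step cost is at most $C(\ell+\mu)$. The remaining paths have probability at most $2T^{-2}$, so by the Cauchy–Schwarz inequality they contribute at most $C\ell$ to the expected cost.

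The total additional regret is at most $Cn\ell\le Cn^2\log(4T/n)$. Each term of the sum in (6) is at least $cn^2$, so that sum absorbs it. ∎
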